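# Constant Timers Are Age-Optimal Among Independent Timers in an M/M/1 Relay with Vacations

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies a sensor that sends Poisson status updates through a First-Come-First-Served (FCFS) exponential server, which takes vacations to relay another stream. Maatouk, Assaad and Ephremides analyzed this system with exponential on-periods and vacations. We determine how far the average age can be lowered by changing the two timer distributions while keeping their means. The timers form two i.i.d. sequences, independent of each other and of the packets, and vacations have finite variance. We derive the exact average age and prove that it increases in the convex order of both timers. Constant timers are the unique optimum at every stable update rate. At a fixed update rate and relaying share, the age penalty of short cycles drops from linear to quadratic in the cycle length. For long cycles, the age improves by a factor that exceeds two and is unbounded as the load approaches one. An example shows that a random timer can beat a constant one when packets have a fixed size.

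## I. INTRODUCTION

The Age of Information (AoI) measures how old a monitor's latest knowledge of a source is. Its average was computed for the basic FCFS queues in [1]. In a sensor network, however, a node must also sleep or relay the packets of its neighbors, and the freshness of its own updates depends on how these interruptions are timed.

In [2], the interruptions were modeled as vacations whose start and end are set by exponential timers. Numerical results there indicate that, for a given relaying throughput, vacations should be as short and frequent as practice allows. The equivalent priority model was studied in [3]. In [4], general repair times were considered for a server with exponential lifetimes. Small-buffer systems with vacations or on-off service were treated in [5] and [6].

Regularity is known to help in related settings. In [7], periodic generation together with deterministic service was shown to minimize the FCFS age. In [8], vacations start only when the queue empties, and deterministic vacations were observed numerically to give the lowest average age. Non-exponential on-periods are harder to handle, even for the mean delay. The bounds and approximations of [9] are exact for exponential on-periods, and [10] relates the general workload to a GI/G/1 queue. We are not aware of a result that orders the average FCFS age by the distribution of the on-periods.

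The present work starts where the advice of [2] ends. Once the relaying share and the switching frequency are fixed, how much age can better timers remove? We answer this exactly for independent timers. The main difficulty is the on-period. The mean length of an M/M/1 queue is not in general convex in time, and the age also depends on the correlation between inter-arrival and sojourn times. We show that the total expected excess age caused by a sequence of vacations is nevertheless convex in each single timer.

Our reduction to a GI/G/1 queue is in the spirit of [10]. It uses a transient form of the vacation decomposition of [11], in which the extra packets behave like the traffic-light queue of [12].

Section II gives the model and Section III the results. Section IV illustrates them, Section V concludes, and the appendices contain the proofs.

## II. SYSTEM MODEL

Updates are generated as a Poisson process of rate $\lambda$ and wait in an infinite FCFS buffer. Service times are exponential, and their mean is the unit of time. The age is $\Delta(t)=t-U(t)$, where $U(t)$ is the time stamp of the last delivered update.

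The server is on before time $0$. It then goes through a vacation $W_1$, an on-period $S_1$, a vacation $W_2$, and so on. An interrupted transmission is resumed. The sequences $(S_i)$ and $(W_i)$ are nonnegative, i.i.d., and independent of each other and of the packets. Their means $g$ and $r$ are positive and finite, and $\mathbb E W^2<\infty$. The model of [2] has exponential timers with $g=1/s$ and $r=1/w$. We write

$$c=g+r,\qquad p=\frac gc,\qquad \rho=\frac\lambda p,\qquad \kappa=\frac{\lambda}{1-\lambda},$$

and assume the stability condition $\rho<1$. The relayed stream receives a share $1-p$ of the time, and vacations start at rate $1/c$. With $\tau_n$ the end of the $n$th cycle, the average age is

$$\Delta(S,W)=\lim_{n\to\infty}\frac1{nc}\,\mathbb E\int_0^{\tau_n}\Delta(t)\,dt .$$

Its values for constant and for exponential timers are denoted by $\Delta_{\rm det}$ and $\Delta_{\exp}$. By [1], uninterrupted servers of rates $1$ and $p$ give the respective ages

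$$\Delta_{\rm on}=1+\frac1\lambda+\frac{\lambda^2}{1-\lambda},\qquad \Delta_0=\frac1p\Big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\Big).$$

Finally, $S\le_{cx}S'$ means that $\mathbb E f(S)\le\mathbb E f(S')$ for every convex $f$. This forces equal means.

## III. AGE CALCULATION

We first replace the age by a counter. Let $N(t)$ be the number of updates in the system. Let $\chi(t)=1$ if there is a head-of-line packet and it found the system empty on arrival, and $\chi(t)=0$ otherwise. Put $M=\max(N,1)+\chi$.

**Lemma 1.** *For any fixed values of the timers and any $t$, $\lambda\,\mathbb E\Delta(t)=\mathbb E M(t)$.*

*Proof:* See Appendix A. ∎

Given $W$, let $X$ be the sum of a Poisson$(\lambda W)$ number of independent busy periods of the uninterrupted M/M/1 queue. Then $\mathbb E X=\kappa r<g$. Let $V$ be the stationary waiting time of the GI/G/1 queue with service time $X$ and inter-arrival time $S$. With $V,X,S$ independent, set

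$$q=\mathbb P(V=0),\quad I=(S-V-X)^+,\quad \sigma=\mathbb E e^{-S},\quad \omega=1-\mathbb E e^{-\lambda W}.$$

**Theorem 1.** *In the model of Section II,*

$$\Delta(S,W)=\Delta_{\rm on}+\frac1c\left[\frac{\mathbb E W^2}{2(1-\lambda)}+r\Big(\beta+\frac{\mathbb E V}{\lambda}+\frac{\bar u}{\kappa}\Big)+\frac{\omega q}{\kappa}\right],\tag{1}$$

*where*

$$\beta=\frac1{(1-\lambda)^2}-1-\lambda,\qquad \bar u=q-1-\lambda+\frac{\sigma\omega q+\lambda(1-\mathbb E e^{-I})}{1-\sigma}.$$

*Proof:* See Appendix B. ∎

### A. The optimal timers

Standard comparison results order $\mathbb E V$, but they do not control the terms of (1) that contain $q$ and $I$. Our main result orders the whole expression.

**Theorem 2.** *Let $(S,W)$ and $(S',W')$ satisfy the assumptions of Section II. If $S\le_{cx}S'$ and $W\le_{cx}W'$, then $\Delta(S,W)\le\Delta(S',W')$. Moreover,*

$$\Delta(S,W)\ \ge\ \Delta_{\rm det}+\frac{\operatorname{Var}W}{2c},\tag{2}$$

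*with strict inequality if $S$ is not constant. Hence constant timers are the unique minimizer for given $g$ and $r$.*

*Proof:* See Appendix C. ∎

The ordering holds at every stable $\lambda$, so it persists when $\lambda$ is optimized as in [2]. A timer that is new better than used in expectation, such as a uniform or Erlang timer, is smaller in convex order than the exponential timer of the same mean [15]. Within that class, the timers of [2] are therefore the worst choice.

### B. The gain over exponential timers

**Proposition 1.** *For exponential timers,*

$$\Delta_{\exp}=\Delta_0+(1-p)^2c\left[\frac1{1-\rho}-\frac{\rho(1-\rho)}{1+\lambda r}\right].\tag{3}$$

*For fixed $\lambda<p<1$,*

$$\Delta_{\rm det}=\Delta_0+\frac{p(1-p)^2}{12}\,c^2+o(c^2)\quad\text{as }c\to0,\tag{4}$$

$$\frac{\Delta_{\exp}}{\Delta_{\rm det}}\to\frac{2(1-\lambda)}{1-\rho}\quad\text{as }c\to\infty.\tag{5}$$

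*Proof:* See Appendix D. ∎

The bracket in (3) is at least one, so exponential timers pay a penalty linear in $c$. The optimal penalty (4) is quadratic, and its coefficient does not depend on $\lambda$. The limit (5) exceeds two and tends to infinity as $\lambda\uparrow p$.

Expression (3) differs slightly from [2, eq. (11)]. For $\lambda=1/4$ and $s=w=1$, they give $7.90$ and $7.77$ respectively. The reason is that [2, eq. (36)] treats a packet's inter-arrival time as independent of the state it finds, whereas a long inter-arrival time makes an empty queue more likely.

### C. Packets of fixed size

Theorem 2 does not extend to arbitrary service distributions.

**Proposition 2.** *Let every service time equal $1$, and let $W=r$. Let $S$ equal $0.6$ with probability $0.4$ and $1.1$ otherwise, so that $\mathbb ES=0.9$. Then*

$$\lim_{\lambda\to0}\big[\Delta(0.9,r)-\Delta(S,r)\big]=\frac{0.6\,r^2}{r+0.9}>0 .$$

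*Proof:* See Appendix E. ∎

## IV. NUMERICAL RESULTS

Take $p=1/2$, as in the first experiment of [2], and $\lambda=1/4$, so that $\Delta_0=7$. As $r\to0$, the penalty over $\Delta_0$ is asymptotic to $7r/8$ with exponential timers and to $r^2/24$ with constant ones.

For constant timers, Kingman's bound $\mathbb EV\le\operatorname{Var}(X-S)/(2\mathbb E(S-X))$ [14] gives

$$\mathbb EV\le\frac{\lambda r}{(1-\lambda)^3(g-\kappa r)},\tag{6}$$

which does not depend on $c$ when $p$ is fixed. Inserting (6), $\omega q\le1$ and $\bar u\le\sigma(1+\lambda)/(1-\sigma)$ into (1) gives the last row below.

| $g=r$ | 10 | 20 | 100 |
|---|---|---|---|
| $\Delta_{\exp}$ | 16.64 | 26.58 | 106.52 |
| Upper bound on $\Delta_{\rm det}$ | 10.61 | 13.87 | 40.48 |

By (5), the ratio of the two ages tends to $3$. Both designs give the relayed stream the same throughput and switch equally often.

## V. CONCLUSION

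For an M/M/1 relay with independent timers, we obtained the exact average age and showed that making either timer more variable never reduces it. Constant timers thus mark the limit of what can be gained over [2] by changing the timer distributions at fixed means. Our argument does not cover timers that are correlated with one another, and we leave that case open.

## APPENDIX A
### PROOF OF LEMMA 1

Generate service by a unit-rate Poisson process of *service epochs* that runs during on-periods. Each epoch removes the head-of-line packet, if there is one.

Number the packets $1,2,\dots$ backward from $t$. Let $A_0$ be the age of packet $1$, and let $A_k$ be the gap between packets $k+1$ and $k$. These are independent exponentials of rate $\lambda$, and

$$\Delta(t)=A_0+\sum_{k\ge1}A_k\,1\{N(t)\ge k\}.$$

Weighting by $\lambda A_k$ turns $A_k$ into a sum of two such exponentials, which amounts to deleting packet $k+1$. So $\lambda\mathbb E[A_k;N(t)\ge k]$ is the probability that packet $k$ is present at $t$ after this deletion.

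A deletion lowers $N(t)$ by zero or one. Packet $k$ therefore stays present if $N(t)>k$ and stays absent if $N(t)<k$. Now let $N(t)=k$. If packet $k$ found the system empty, the deletion does not affect it. Otherwise packet $k+1$ left at an epoch between the arrival of packet $k$ and $t$, and after the deletion packet $k$ leaves by that epoch.

Summing over $k$ gives $\lambda\mathbb E\Delta(t)=1+\mathbb E(N(t)-1)^++\mathbb E\chi(t)=\mathbb EM(t)$. ∎

An arrival raises $M$ by one, and a service epoch resets it to $1+(N-2)^+$, with $N$ taken just before the epoch. Let $\xi(t)$ be the indicator that the server is on. Then $m=\mathbb EM$ satisfies

$$m'=\lambda-\xi\,\big[m-1-\mathbb E(N-2)^+\big].\tag{7}$$

## APPENDIX B
### PROOF OF THEOREM 1

In the first two steps the timer values are fixed.

*1) Decomposition.* Let $Y(0)=0$. During vacations, $Y$ grows by one at each arrival. During on-periods it is a birth-death chain absorbed at $0$, with generator

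$$Lh(y)=\lambda h(y+1)+h(y-1)-(1+\lambda)h(y)\quad(y\ge1),\qquad Lh(0)=0.$$

Let $\Gamma$ be independent of $Y$, with $\mathbb P(\Gamma=k)=(1-\lambda)\lambda^k$, and let $\nu_y$ be the law of $\Gamma+y$. The M/M/1 generator maps $\nu_0$ to zero. For $y\ge1$, $\nu_y$ has no mass at $0$ and is mapped to $\lambda\nu_{y+1}+\nu_{y-1}-(1+\lambda)\nu_y$. Hence $N(t)$ has the law of $\Gamma+Y(t)$.

Let $P(t)=(P_y(t))$ be the law of $Y(t)$, and write $Ph=\sum_yP_yh(y)$. Let $e_k$ and $e_+$ be the indicators of $\{y=k\}$ and $\{y\ge1\}$. Define $u$ by

$$u(0)=0,\qquad u'=\xi\,(P\eta-u),\qquad \eta=e_1-(1+\lambda)e_+.$$

The difference $\mathbb E(\Gamma+y-2)^+-\mathbb E(\Gamma-2)^+$ equals $0$ at $y=0$, $\lambda^2$ at $y=1$, and $y-2+\lambda+\lambda^2$ for $y\ge2$. In all cases it is $y+(1-\lambda)(\eta-e_+)(y)$. Thus $\lambda\Delta_{\rm on}+\mathbb EY+(1-\lambda)u$ solves (7) with the right initial value, and

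$$\kappa\,\big(\mathbb E\Delta(t)-\Delta_{\rm on}\big)=v(t)+u(t),\qquad v=\frac{\mathbb EY}{1-\lambda}.\tag{8}$$

To realize $Y$, attach an independent M/M/1 busy period to each vacation arrival, and play these busy periods one after another while the server is on. Their first two moments are $1/(1-\lambda)$ and $2/(1-\lambda)^3$. The unplayed length $V(t)$ has mean $v(t)$ and vanishes exactly when $Y(t)=0$. At the starts of vacations,

$$V_1=0,\qquad V_{i+1}=(V_i+X_i-S_i)^+.$$

*2) The area caused by $n$ vacations.* Keep only the first $n$ vacations, and put

$$C_n=\int_0^\infty\big(\mathbb E\Delta(t)-\Delta_{\rm on}\big)\,dt.$$

Let $v_i,u_i,q_i$ be the values of $v,u,P_0$ at the start of vacation $i$. The integral of (8) has three parts.

- Vacation $i$ contributes $W_i(v_i+u_i)+\kappa W_i^2/2$.
- Over the on-time, $\int v=\sum_i\mathbb E[V_iX_i+X_i^2/2]=\sum_i\big[\kappa W_iv_i+\kappa^2W_i^2/2+\kappa W_i/(1-\lambda)^2\big]$.
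- Over the on-time, $\int u=\int P\eta$, since $u$ vanishes at $0$ and at infinity. Here $\int Pe_+=\kappa\sum_iW_i$. Also, $\int P_1$ is the total rise of $P_0$, which equals its total fall $\sum_i(1-e^{-\lambda W_i})q_i$.

Therefore

$$\kappa C_n=\sum_{i=1}^n\Big\{W_i\big[(1+\kappa)v_i+u_i\big]+(1-e^{-\lambda W_i})q_i+\tfrac12\kappa(1+\kappa)W_i^2+\kappa\beta W_i\Big\}.\tag{9}$$

*3) The limit.* Let $J=u+1+\lambda-P_0$. It starts at $\lambda$, satisfies $J'=\lambda P_0-J$ during on-periods, and gains during vacations what $P_0$ loses. In particular, $J\ge0$. Averaging over the timers, with $I_i=(S_i-V_i-X_i)^+$, we get

$$\mathbb EJ_{i+1}=\sigma(\mathbb EJ_i+\omega\,\mathbb Eq_i)+\lambda(1-\mathbb Ee^{-I_i}).$$

The variable $V_i$ has the law of the maximum of the first $i$ positions of a random walk started at $0$ with steps $X-S$. The overall maximum is $V$, and $\mathbb EV^k<\infty$ whenever $\mathbb EX^{k+1}<\infty$ [13, Ch. X]. It follows that $\mathbb Ev_i\to\mathbb EV$, $\mathbb Eq_i\to q$ and $\mathbb Eu_i\to\bar u$.

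The part of $\kappa\,\mathbb EC_n$ that lies after $\tau_n$ is $\mathbb EV_{n+1}^2/2+O(1)$, and this is $o(n)$. To see it, remove the centered version of $X1\{X>K\}$ from each step. The remaining walk has negative drift and steps bounded above, so its maximum has a finite second moment. By Doob's inequality, the maximum of the removed martingale has second moment at most $4n\mathbb E[X^2;X>K]$, and $K$ is arbitrary. Hence

$$\Delta(S,W)=\Delta_{\rm on}+\lim_{n\to\infty}\frac{\mathbb EC_n}{nc}.\tag{10}$$

Since $W_i$ is independent of $(v_i,u_i,q_i)$, (9) and (10) give (1). ∎

## APPENDIX C
### PROOF OF THEOREM 2

We show that $C_n$ is convex in each timer separately. All functions below grow at most linearly, and $L$ is a bounded operator on such functions. Put

$$T_x=e^{xL},\qquad R_x=\int_0^xe^{-(x-z)}T_z\,dz,\qquad\text{so that}\qquad R_x(L+1)=T_x-e^{-x}.\tag{11}$$

Let $\theta=(2\lambda-1)^+$ and $\varepsilon=\lambda-\theta=\min(\lambda,1-\lambda)$, and define

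$$K_x=T_x(e_2+\theta e_1)-\lambda R_xe_1 .$$

**Lemma 2.** *For all $x\ge0$,*

$$K_x(2)\ge\frac{e^{-x}}{1+\varepsilon},\qquad K_x(y)\ge0\ \ (y\ge3),\qquad K_x(1)+e^{-x}\ge e^{-(1+\lambda)x}.$$

*Proof:* Let $a_j(x)=e^x\,T_xe_j(2)$. The forward equations give

$$a_1'=a_2-\lambda a_1,\qquad a_2'=\lambda a_1-\lambda a_2+a_3 .$$

A path from $2$ that ends at $1$ has last jump $2\to1$. Replacing that jump by $2\to3$ multiplies its probability by $\lambda$, so $a_3\ge\lambda a_1$.

Put $A=\lambda\int_0^xa_1$ and $k=e^xK_x(2)=a_2+\theta a_1-A$. Then

$$k'=a_3-\theta\lambda a_1-\varepsilon a_2\ge\varepsilon(a_1-a_2),\qquad (k+\varepsilon a_1)'=a_3-\lambda^2a_1\ge\varepsilon A'.$$

The second relation integrates to $k+\varepsilon a_1\ge1+\varepsilon A$. Wherever $k'<0$, the first gives $a_1<a_2\le k+A$, and hence $(1+\varepsilon)k>1$. Since $k(0)=1$, the function $k$ never falls below $1/(1+\varepsilon)$.

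For $y\ge3$, apply the strong Markov property at the first visit to $2$. For $y=1$, the time before the first jump contributes $(1+\theta)e^{-(1+\lambda)x}-e^{-x}$ to $K_x(1)$. That jump leads to $0$ or $2$, so the rest is nonnegative. ∎

*1) Convexity in $W_i$.* Measure later times from the end of vacation $i$. For fixed later arrivals and service epochs, $N$ at such a time is a convex nondecreasing function of the number of arrivals in vacation $i$. That number is Poisson$(\lambda W_i)$, so $\mathbb E(N-2)^+$ is convex in $W_i$.

At the end of the vacation, $m$ is affine in $W_i$. By (7), it is then convex in $W_i$ at every later time. The vacation itself contributes $W_i^2/2$ plus a linear term to $C_n$. Thus $C_n-W_i^2/2$ is convex in $W_i$.

*2) Reduction for the on-periods.* Condition on the number of arrivals in each vacation. Let these packets have times $t_1\le\dots\le t_\ell$ on a clock that runs only during on-periods. Between packets, let $P'=PL$ and $u'=P\eta-u$. At a packet, shift $P$ up by one and leave $u$ unchanged. By linearity, averaging over the counts recovers the pair $(P,u)$ of Appendix B. Define

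$$\Phi=\sum_{j=1}^{\ell}(Pf+u)\big|_{\text{just before packet }j},\qquad f(y)=\frac{y}{(1-\lambda)^2}+\lambda e_0(y).$$

A vacation with $k$ arrivals contributes

$$k\big[(1+\kappa)v+u\big]+\lambda1\{k\ge1\}P_0+\frac{k(k-1)}{2(1-\lambda)^2},$$

with $v,u,P_0$ taken at its start. By (9), $\lambda\kappa C_n-\mathbb E\Phi$ does not depend on the on-periods. Each $S_i$ enters at most one gap $t_{j+1}-t_j$, and does so additively. It is therefore enough to show that $\Phi$ is convex in each gap.

*3) A backward induction.* The terms of $\Phi$ from packet $j$ on sum to $Ph_j+D_ju$, evaluated just before packet $j$. Here $h_\ell=f$, $D_\ell=1$ and, with $x=t_{j+1}-t_j$,

$$h_j(y)=f(y)+\tilde h(y+1),\qquad \tilde h=T_xh_{j+1}+D_{j+1}R_x\eta,\qquad D_j=1+e^{-x}D_{j+1}.$$

Let $\varphi_j=-Lh_j$ and $\psi_j=L^2h_j$, and define $\tilde\varphi,\tilde\psi$ from $\tilde h$ in the same way. All four functions vanish at $0$. Direct computation gives

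$$Le_+=-e_1,\qquad Le_1=e_2-(1+\lambda)e_1,\qquad L\eta=e_2,$$

$$b:=-Lf=\frac{e_+}{1-\lambda}-\lambda e_1,\qquad L^2f=(1+\lambda^2\kappa)e_1+\lambda e_2 .$$

For $y\ge1$ it follows that

$$\varphi_j(y)=b(y)+\tilde\varphi(y+1),\qquad \psi_j(y)=L^2f(y)+\tilde\psi(y+1)+\tilde\varphi(1)e_1(y).\tag{12}$$

We claim that, for every $j$,

$$\varphi_j\ge b+(D_j-1)(1+\lambda)e_+,\qquad \psi_j\ge D_j(1+\theta)e_1+\lambda e_2.\tag{13}$$

For $j=\ell$, this only requires $\lambda^2\kappa\ge\theta$. That is trivial for $\lambda\le1/2$. For $\lambda>1/2$, it follows from $\lambda^3\ge1/8\ge(2\lambda-1)(1-\lambda)$.

Assume (13) for $j+1$, and write $D=D_{j+1}$ and $B=b+(D-1)(1+\lambda)e_+$. Both $(L+1)b=b-L^2f$ and $(L+1)e_+=e_+-e_1$ are at least $e_2$. So $(L+1)B\ge De_2$, and (11) gives

$$\tilde\varphi=T_x\varphi_{j+1}-DR_xe_2\ \ge\ e^{-x}B.$$

We have $B(y)\ge D(1+\lambda)$ for $y\ge2$. With (12), this proves the first part of (13) for $j$.

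Next, $Le_2=(L+1)(e_2-e_1)-\lambda e_1$. Using (11) and the induction hypothesis,

$$\tilde\psi=T_x\psi_{j+1}+DR_xLe_2\ \ge\ DK_x+\lambda T_xe_2-De^{-x}(e_2-e_1).$$

By Lemma 2, $\tilde\psi(y)\ge0$ for $y\ge3$. Let $k=e^xK_x(2)\ge1/(1+\varepsilon)$. Since $b(1)=1+\lambda\kappa$,

$$e^x\big[\tilde\psi(2)+\tilde\varphi(1)\big]\ \ge\ (D-1)\,[k+\lambda]+\big[k+\lambda\kappa+\lambda e^xT_xe_2(2)\big].$$

The first bracket on the right is at least $1-\varepsilon+\lambda=1+\theta$. So is the second:

- If $\lambda\ge1/2$, then $\kappa\ge1$, and the second bracket dominates the first.
- If $\lambda<1/2$, then $\theta=0$, $\varepsilon=\lambda$ and $T_xe_2\ge K_x$. The bracket is then at least $(1+\lambda)k\ge1$.

Thus $\tilde\psi(2)+\tilde\varphi(1)\ge(D_j-1)(1+\theta)$. Together with (12) and $\lambda^2\kappa\ge\theta$, this completes the induction.

*4) Convexity in a gap.* Let $x=t_j-t_{j-1}$, and let $P^+$ be the law just after packet $j-1$. Differentiating twice in $x$ and using (13),

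$$\Phi''=P\psi_j+D_ju''\ \ge\ D_j\big[(1+\theta)P_1+u''\big],$$

with all quantities taken at the end of the gap.

Define $J$ as in Appendix B. For the same reason as there, $J\ge0$. Inside the gap,

$$u''=P_2-P_1+(J-\lambda P_0),\qquad (J-\lambda P_0)'=-(J-\lambda P_0)-\lambda P_1 .$$

Packet $j-1$ moves the mass at $0$ to $1$ and raises $J$ by that mass. So at the start of the gap, $P_0=0$ and $J\ge P_1^+$. Solving the last equation and applying Lemma 2, we get

$$(1+\theta)P_1+u''\ \ge\ P^+\big(K_x+e^{-x}e_1\big)\ \ge\ P_1^+e^{-2x}.\tag{14}$$

Hence $C_n$ is convex in each $S_i$.

*5) Conclusion.* The timers are independent, so they can be replaced one at a time by timers that are smaller in convex order. No replacement increases $\mathbb EC_n$, and (10) gives the ordering. Replacing every $W_i$ by $r$ lowers $\mathbb EC_n$ by at least $n\operatorname{Var}(W)/2$, which gives (2).

For strictness, take $W_i=r$ and replace $S_1,S_2,\dots$ by $g$ in that order. When $S_i$ is replaced, $q_i$ is at least the positive value of $q$ for constant timers. For $i<n$, use (14) on the event that vacations $i$ and $i+1$ each contain exactly one arrival, and use $\Phi''\ge0$ elsewhere. This gives $\partial^2C_n/\partial S_i^2\ge4\delta e^{-2S_i}$, with $\delta>0$ independent of $i$ and $n$. Each such replacement then saves at least $\delta(\mathbb Ee^{-2S}-e^{-2g})$, which is positive unless $S$ is constant. ∎

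## APPENDIX D
### PROOF OF PROPOSITION 1

*1) Exponential timers.* Here $V$ is an M/G/1 waiting time, and $I$ given $I>0$ is exponential with mean $g$. Thus

$$q=\frac{1-\rho}{1-\lambda},\quad \mathbb EV=\frac{\kappa^2r^2+\lambda r/(1-\lambda)^3}{gq},\quad \omega=\frac{\lambda r}{1+\lambda r},\quad \bar u=\frac{q\omega}{g}-(1+\lambda)(1-q).$$

Substitution in (1) yields

$$\Delta_{\exp}=\Delta_{\rm on}+\frac rg\left[\frac1{(1-\lambda)(1-\rho)}-1-\lambda+\frac{1-\rho}{1+\lambda r}\right]+\frac{r^2}{c(1-\rho)}.$$

This is (3), because $\Delta_0-\Delta_{\rm on}=\frac rg\big[\frac1{(1-\lambda)(1-\rho)}-\lambda-\rho\big]$.

*2) Long cycles.* For constant timers, $\bar u$ stays bounded as $c\to\infty$, and so does $\mathbb EV$ by (6). Then (1) gives $\Delta_{\rm det}=(1-p)^2c/(2(1-\lambda))+O(1)$. Comparing with (3) proves (5).

*3) Short cycles.* The chain $(N,\chi)$ has generator $\mathcal A+\xi\mathcal S$, where $\mathcal A$ describes arrivals and $\mathcal S$ service epochs. With constant timers it settles into a periodic regime. In that regime $N$ has all moments, because $X$ does. Write $\langle\cdot\rangle$ for expectation at time $t$ in this regime, and a bar for the average over a period.

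Let $\mathcal Q=\mathcal A+p\mathcal S$, with stationary law $\pi$. Let $F$ be the zero-mean primitive of $\xi-p$, and let $G(t)=\int_0^tF$. Both are periodic, $G=O(c^2)$, and $F$ is a triangle wave with $\overline{F^2}=p^2(1-p)^2c^2/12$.

Put $h=(M+\sum_{n<N}\delta_n)/p$, where

$$\delta_0=\frac{\rho^2}{1-\rho},\qquad\delta_n=\frac{n-1+\rho+\rho^2}{1-\rho}\quad(n\ge1).$$

Since $\mathcal AM=\lambda$ and $\mathcal SM=1+(N-2)^+-M$, substitution shows that $\mathcal Qh=\lambda\Delta_0-M$. Let $z=\mathcal Sh$. We average $\frac d{dt}\langle h\rangle=\langle(\mathcal Q+F'\mathcal S)h\rangle$ over a period and integrate by parts twice:

$$\lambda(\Delta_{\rm det}-\Delta_0)=\overline{F'\langle z\rangle}=\overline{G\,\langle(\mathcal Q+F'\mathcal S)\mathcal Qz\rangle}+\tfrac12\,\overline{F^2\langle(\mathcal Q+F'\mathcal S)\mathcal Sz\rangle}.$$

The functions $\mathcal Qz$ and $\mathcal Sz$ are bounded. As $c\to0$, the periodic laws are tight by (6), and they move by $O(c)$ in total variation within a period. Averaging the forward equation shows that every limit point is invariant for $\mathcal Q$. So these laws converge to $\pi$, uniformly in $t$.

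Using $\pi\mathcal Q=0$, $\overline{GF'}=-\overline{F^2}$ and $\overline{F^2F'}=0$, we obtain

$$\lambda(\Delta_{\rm det}-\Delta_0)=-\overline{F^2}\;\pi(\mathcal{SA}-\mathcal{AS})z+o(c^2).$$

The commutator maps $M$ to $\lambda1\{N\le1\}$. It maps any function $k(N)$ to $\lambda(k(1)-k(0))1\{N=0\}$. Here $pz=-M+k(N)$ with $k(1)-k(0)=-\delta_0$, so

$$\pi(\mathcal{SA}-\mathcal{AS})z=-\frac\lambda p\big[(1-\rho^2)+\delta_0(1-\rho)\big]=-\frac\lambda p .$$

This proves (4). ∎

## APPENDIX E
### PROOF OF PROPOSITION 2

Consider the stationary system. The event $\{\Delta(x)>x\}$ says that no packet generated after time $0$ has been delivered by time $x$ (an observation also used in [16]). The average age is therefore $1/\lambda$ plus the mean sojourn time $T$ of the first packet generated after $0$.

Let $H$ be the time needed to collect one unit of on-time, starting from that packet's generation. All on-periods last at least $0.6$, so no packet spends more than $d=1+2r$ at the head of the line. Consequently $H\le T\le H+2dN(0)$. Comparison with an M/D/1 queue of service time $d$ shows that $\mathbb EN(0)\to0$ as $\lambda\to0$.

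The generation time is independent of the timers. With probability $g/c$ it falls in an on-period, and then $H$ contains $1/g$ vacations on average. With probability $r/c$ it falls in a vacation, whose mean residual length is $r/2$. In that case the mean number of further vacations is $\nu=\sum_{k\ge1}\mathbb P(S_1+\dots+S_k<1)$. Hence

$$\mathbb EH=1+\frac{r+r^2/2+\nu r^2}{r+0.9}.$$

The constant timer has $\nu=1$ and the random timer has $\nu=0.4$, which gives the stated limit. ∎
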